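\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\imath}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Valid parameter space and likelihood of multivariate Gaussian Markov random fields in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Markov random fields (GMRFs) on a regular lattice are a standard component of spatial models. To fit them, one must repeatedly decide whether the precision matrix is positive-definite and evaluate its log-determinant. Outside special cases, the cost of accurate methods is at least proportional to the number $n$ of sites, while toroidal approximations have an error that cannot be reduced on a given lattice. In this paper, we show that, for generic models, the minimum eigenvalue and the log-determinant can be computed to $t$ binary digits in time polynomial in $\log n$ and $t$. This holds on rectangular lattices of bounded aspect ratio, for any fixed dimension, number of variables and neighborhood, and up to the boundary of the valid parameter space. The proof replaces the precision matrix with a signed family of matrices of polylogarithmic order. After one pass over the data, the same construction gives the likelihood of a gridded Mat\'ern field at polylogarithmic cost. Finally, we prove that genericity cannot be dispensed with: without it, both problems are NP-hard.
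\end{abstract}

\section{Introduction}
Gridded datasets in climate science and remote sensing often have millions of sites and several variables per site. Their dependence is commonly described by a latent Gaussian model
\begin{equation*}
y\mid\beta,z,\sigma\sim\mathcal N(X\beta+z,\sigma^2I),\qquad z\mid\theta\sim\mathcal N(0,Q(\theta)^{-1}),
\end{equation*}
in which $z$ is a GMRF on a lattice with $n$ sites \cite{RH}. Each update of $\theta$, in a sampler or an optimizer, requires three things: a test of membership in the valid parameter space
\begin{equation}\label{valid}
\Theta=\{\theta\mid Q(\theta)\succ0\},
\end{equation}
the log-determinant of $Q(\theta)$, and a quadratic form. If the interactions are translation invariant, then $z^\top Q(\theta)z$ is a linear combination of a fixed number of lagged sums of products. The other two tasks do not involve the data. Their input consists of a few coefficients and the side lengths of the lattice, which take $O(\log n)$ bits. They are nevertheless solved by a Cholesky factorization, at a cost that is a power of $n$.

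The classical alternative is to wrap the lattice on a torus \cite{Whittle,KM}. This changes the model, and in two or more dimensions the resulting bias is not negligible \cite{Guyon}. Molinaro and Furrer \cite{MF} studied the toroidal approximation of the set (\ref{valid}) for the bivariate model of \cite{SFC}, whose asymmetric cross-dependence prevents an explicit diagonalization. They proved that the true and the toroidal minimum eigenvalues have the same limit, and found numerically an error of order $1/n$. As further targets they named log-determinants, quadratic forms, $p$-variate fields and larger neighborhoods.

In this paper, we treat all of these targets on the original lattice, with arbitrary accuracy. Our main result is an algorithm whose running time is polynomial in $\log n$, in the number of digits requested, in the aspect ratio, and in a number $\kappa$ that measures how degenerate the minimum of the symbol is. This number is unrelated to the condition number of $Q(\theta)$. The result therefore covers correlation ranges as long as the lattice, and also parameters that are valid on the given lattice but not on the infinite one.

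The paper is organized as follows. In Section~\ref{s2}, we describe the model and construct the small matrices that replace $Q(\theta)$. In Section~\ref{s3}, we state and prove the main result, compare it with earlier work, and extend it to fields specified by a spectral density. In Section~\ref{s4}, we show that $\kappa$ is small for almost all models, and that the dependence on it cannot be removed unless $\mathrm P=\mathrm{NP}$. Section~\ref{s5} contains concluding remarks.

\section{The Model and Preliminary Results}\label{s2}
We consider $p$ variables on the lattice $\mathcal G=\prod_{j=1}^d\{0,\dots,n_j-1\}$, where $n_j\ge2$, and set
\[
n=n_1\cdots n_d,\qquad n_0=\min_jn_j,\qquad\alpha=\max_jn_j/n_0 .
\]
Matrix norms are spectral norms, $\I$ is the imaginary unit, and $\re A=(A+A^*)/2$. A \emph{symbol} of order $p$ and its matrix are
\[
f(\omega)=\sum_{k\in\Z^d}f_ke^{\I k\cdot\omega},\qquad Q=Q(f)=(f_{s-s'})_{s,s'\in\mathcal G},
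\]
where $f_k\in\C^{p\times p}$, $f_{-k}=f_k^*$ and $\sum_k\|f_k\|<\infty$. The symbol has \emph{range} $r\ge1$ if $f_k=0$ for $\max_j|k_j|>r$. It is \emph{normalized} if $\sum_k\|f_k\|\le1$, which can be achieved by scaling. Up to marginal scale factors, the model of \cite{SFC,MF} has $d=p=2$, $r=1$ and
\begin{equation}\label{biv}
f(\omega)=\begin{pmatrix}1+\rho_{11}(\zeta+\bar\zeta)&\phi+\rho_{21}\zeta+\rho_{12}\bar\zeta\\ \phi+\rho_{12}\zeta+\rho_{21}\bar\zeta&1+\rho_{22}(\zeta+\bar\zeta)\end{pmatrix},\qquad\zeta=e^{\I\omega_1}+e^{\I\omega_2}.
\end{equation}

We define
\[
C(f)=\min_\omega\lmin(f(\omega)),\qquad\mu_j(\xi)=\min_{\omega:\,\omega_j=\xi}\lmin(f(\omega))-C(f),
\]
and, with $|\cdot|$ denoting Lebesgue measure,
\begin{equation}\label{kappa}
\kappa=\max_j\ \sup_{s\ge1/n_0}\ \frac1s\,\big|\{\xi\in[-\pi,\pi]\mid\mu_j(\xi)\le s^2\}\big| .
\end{equation}
Always $\kappa\le2\pi n_0$. If $\lmin(f(\omega))$ grows at least quadratically away from finitely many minimizers, then $\kappa$ is bounded independently of the lattice. Moreover, $\kappa$ is the same for $f$ and $f-\lambda I$, although such a shift moves the model across the boundary of the valid parameter space.

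We will use three elementary estimates, the first of which is classical.

\begin{lemma}\label{basic}
Let $f$ be normalized and of range $r$. Then:
\begin{enumerate}
\item $\lmin(Q)\le C(f)+5d^2r^2/n_0^2$.
\item $\sqrt{\mu_j}$ is Lipschitz with constant $r$.
\item If $\omega_j=\xi+\I\eta$ with $|\eta|\le1/r$ and the other coordinates are real, then $\|f(\omega)\|\le3$ and $\re f(\omega)\succeq(C(f)+\mu_j(\xi)-r^2\eta^2)I$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\psi$ be the unit vector proportional to $\prod_j\sin(\pi(s_j+1)/(n_j+1))$ on $\mathcal G$ and zero elsewhere. A unit shift changes $\psi$ by at most $\pi/n_0$ in norm. Hence $a_k=\sum_s\psi(s+k)\psi(s)=1-\frac12\|\psi(\cdot+k)-\psi\|^2$ is within $5d^2r^2/n_0^2$ of $1$ whenever $f_k\ne0$. Choose $\omega$ and a unit vector $v$ with $v^*f(\omega)v=C(f)$. The unit vector $u_s=\psi(s)e^{-\I s\cdot\omega}v$ satisfies $u^*Qu=\sum_ka_ke^{\I k\cdot\omega}v^*f_kv$, which gives the claim.

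2. Fix a unit vector $v$ and all coordinates except $\omega_j$. Then $g=v^*fv-C(f)$ satisfies $g\ge0$ and $|g''|\le r^2$, so $(g')^2\le2r^2g$ by Taylor's formula. Thus $\sqrt g$ is $r$-Lipschitz, and $\sqrt{\mu_j}$ is an infimum of such functions.

3. We have $|e^{\I k\cdot\omega}|\le3$ and $\re f(\omega)=\sum_kf_ke^{\I k\cdot\re\omega}\cosh(k_j\eta)$, where $0\le\cosh(k_j\eta)-1\le r^2\eta^2$.
\end{proof}

We now construct the small matrices, beginning with one axis of length $L=n_j$. Its Fourier frequencies are $\xi=2\pi l/L$, $0\le l<L$. The vectors $e_\xi=L^{-1/2}(e^{-\I x\xi})_{x=0}^{L-1}$ form an orthonormal basis. We fix an integer $q\ge1$ and a partition of the frequencies into \emph{arcs}, namely sets of consecutive frequencies. An arc is \emph{long} if it has more than $q$ points, and \emph{short} otherwise. We write the convex hull of an arc $J$ as $[\xi_J-\varrho_J,\xi_J+\varrho_J]$, and we let $D_J\subset\C$ be the closed disc with center $\xi_J$ and radius $4\varrho_J$.

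Let $P_{J,0},P_{J,1},\dots$ be the orthonormal polynomials of the counting measure on $J$. Let $V_J$ be the matrix with columns
\[
\sum_{\xi\in J}P_{J,a}(\xi)\,e_\xi,\qquad0\le a<\min(q,\#J),
\]
and let $V$ collect the columns of all $V_J$. These columns are orthonormal. Their number $m_j$ is at most $q$ times the number of arcs. For a long arc, let $x_{J,1},\dots,x_{J,q}$ be the zeros of the $q$th Chebyshev polynomial, transplanted to the convex hull of $J$, and let $\Lambda_{J,a}$ be the Lagrange polynomials of these nodes. On $[-1,1]$ the latter are $q^{-1}(1+2\sum_{k=1}^{q-1}T_k(x_a)T_k(x))$, so $|\Lambda_{J,a}|\le2$ on $J$.

By a \emph{rule} we mean a map $\Phi(g)=(\int g\,\bar\varphi_a\varphi_b\,d\nu)_{a,b}$, where $\nu$ is a measure on $[0,2\pi]$ and the $\varphi_a$ are finitely many orthonormal functions in $L^2(\nu)$. The Toeplitz rule $\mathsf T(g)=(g_{x-y})_{x,y=0}^{L-1}$ is an example. We replace it with the family $\mathcal R_j$ of the following rules, where $J$ runs over the long arcs and $1\le a\le q$. Each rule has a \emph{lifting} $\mathcal L_\Phi$ to $L\times L$ matrices and a \emph{weight} $w_\Phi$:
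\[
\begin{array}{l|l|l}
\text{rule }\Phi&\mathcal L_\Phi(A)&w_\Phi\\\hline
\mathsf V(g)=V^*\mathsf T(g)V&VAV^*&1\\[2pt]
\mathsf B_J(g)=V_J^*\big(\sum_{\xi\in J}g(\xi)e_\xi e_\xi^*\big)V_J&-V_JAV_J^*&-1\\[2pt]
\mathsf E_{J,a}(g)=g(x_{J,a})&\sum_{\xi\in J}\Lambda_{J,a}(\xi)\,e_\xi Ae_\xi^*&\sum_{\xi\in J}\Lambda_{J,a}(\xi)
\end{array}
\]
Every lifting has the form $\sum_ib_iU_iAU_i^*$, with isometries $U_i$ and real $b_i$ that add up to $w_\Phi$. Since $q<L$ if there is a long arc,
\begin{equation}\label{mass}
\sum_{\Phi\in\mathcal R_j}\sum_i|b_i|\le4n_j^2 .
\end{equation}

For a tuple $\Phi=(\Phi_1,\dots,\Phi_d)$ of rules, we set
\begin{equation}\label{tensor}
\Phi(f)=\sum_k\Phi_1(e^{\I k_1\cdot})\otimes\dots\otimes\Phi_d(e^{\I k_d\cdot})\otimes f_k .
\end{equation}
This is a compression of multiplication by $f$ on $L^2(\nu_1\times\dots\times\nu_d;\C^p)$. It therefore inherits the lower bounds on $\re f$ and the upper bounds on $\|f\|$ that hold on the support of the measure. We have $Q=(\mathsf T,\dots,\mathsf T)(f)$, and we put $\widehat Q=(\mathsf V,\dots,\mathsf V)(f)$. For $\Phi\in\mathcal R=\mathcal R_1\times\dots\times\mathcal R_d$, let $w_\Phi=\prod_jw_{\Phi_j}$ and $\mathcal L_\Phi=\mathcal L_{\Phi_1}\otimes\dots\otimes\mathcal L_{\Phi_d}\otimes\mathrm{id}$. The orders of the matrices $\Phi(f)$, $\Phi\in\mathcal R$, add up to at most $3^dp\,m_1\cdots m_d$.

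Finally, let $0<\delta\le1$. We call the $d$ partitions \emph{$\delta$-admissible} for $f$ if $\|f\|\le1/\delta$ on $\R^d$ and the following holds for each axis $j$ and each of its long arcs $J$. First, $\varrho_J\le1/4$. Second, with the other coordinates real, $f$ extends to $\omega_j\in D_J$, jointly continuously and holomorphically for $\omega_j$ in the interior, and the extension satisfies
\[
\re f\succeq\delta I,\qquad\|f\|\le1/\delta .
\]
No positivity is required on the short arcs.

\section{The Main Result}\label{s3}
\begin{theorem}\label{main}
Fix $d$, $p$ and $r$. There is a deterministic algorithm that takes a normalized symbol $f$ of range $r$ with coefficients over $\mathbb Q[\I]$, side lengths $n_1,\dots,n_d$, and an integer $t\ge1$, and returns, with absolute error at most $2^{-t}$,
\begin{enumerate}
\item the minimum eigenvalue $\lmin(Q)$;
\item the log-determinant $\log\det Q$, provided that $\lmin(Q)\ge2^{-t}$.
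\end{enumerate}
The number of bit operations is polynomial in $\log n$, $t$, $\kappa$, $\alpha$ and the bit length of $f$.
\end{theorem}

Before turning to the proof, we relate this statement to the literature.

\begin{remark}
\begin{enumerate}
\item On a planar lattice, Cholesky factorization by nested dissection takes order $n^{3/2}$ operations \cite{George}. The exact likelihood of \cite{GI} also rests on such factorizations. For elliptic covariance kernels, accurate factorizations are available in nearly linear time \cite{SSO}. All these methods visit every site. To our knowledge, no polylogarithmic algorithm was known for $d\ge2$ outside explicitly solvable cases.
\item Toroidal and Whittle approximations, including their debiased form \cite{KM,MF,GSOS}, have no accuracy parameter. Szeg\H{o}-type expansions on boxes \cite{Dietlein} concern a fixed operator, and for the logarithm they need $C(f)>0$. They are not uniform as $C(f)\to0$ and do not cover the case $C(f)\le0<\lmin(Q)$.
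\item For $d=1$, a Toeplitz matrix with a piecewise smooth symbol is known to be close to a circulant plus a matrix of low rank \cite{OT}. The closest earlier work is that of Geoga \cite{Geoga}, who used this to evaluate time series likelihoods to machine precision in $O(n\log n)$ operations. Lemma~\ref{resid} is a variant of that idea. For $d\ge2$ the correction typically has rank of order $n^{1-1/d}$, and we avoid it by compressing one axis at a time. Geometric grading, which we apply to frequencies, is familiar from optimal grids and tensor approximations for elliptic equations \cite{IDK,KS}.
\end{enumerate}
\end{remark}

The algorithm rests on the following approximation theorem, which does not require finite range.

\begin{theorem}\label{comp}
There is an absolute constant $c$ such that, with $\epsilon=(pn/\delta)^c\,2^{-q}$, the following holds for every symbol $f$.
\begin{enumerate}
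\item If the partitions are $\delta$-admissible for $f-\lmin(Q)I$, then $0\le\lmin(\widehat Q)-\lmin(Q)\le\epsilon$.
\item If they are $\delta$-admissible for $f$ and $Q\succeq\delta I$, then $\Phi(f)\succeq\delta I$ for all $\Phi\in\mathcal R$, and
\begin{equation}\label{formula}
\Big|\log\det Q-\sum_{\Phi\in\mathcal R}w_\Phi\log\det\Phi(f)\Big|\le\epsilon,\qquad
\Big\|Q^{-1}-\sum_{\Phi\in\mathcal R}\mathcal L_\Phi\big(\Phi(f)^{-1}\big)\Big\|\le\epsilon .
\end{equation}
\end{enumerate}
\end{theorem}

We call a quantity \emph{negligible} if its norm is at most $(pn/\delta)^c2^{-q}$ for some absolute $c$. Since $n\ge2^d$, this absorbs absolute constants and their $d$th powers.

The next two lemmas concern one axis of length $L$ and a symbol $F$ in one variable, of order $p'$ with $p'L\le pn$. We assume that the partition is $\delta$-admissible for $F$. We write $V$ and $V_J$ also for their Kronecker products with $I_{p'}$, and we complete $V$ to a unitary matrix $(V\ W)$. We put
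\[
T=\mathsf T(F),\qquad\widetilde T=\sum_{\xi\text{ in long arcs}}e_\xi e_\xi^*\otimes F(\xi)+\sum_{\xi\text{ in short arcs}}e_\xi e_\xi^*\otimes I .
\]
Thus $\widetilde T$ is the toroidal approximation of $T$, modified so that $\delta I\preceq\widetilde T\preceq\delta^{-1}I$. If there is no long arc, then $V$ is unitary and both lemmas are trivial.

\begin{lemma}\label{resid}
The matrix $R=W^*\widetilde T^{-1}T-W^*$ is negligible.
\end{lemma}
\begin{proof}
Let $0\le y<L$. Since $e^{\I L\xi}=1$ at every Fourier frequency,
\[
e^{\I y\xi}F(\xi)-\sum_{x=0}^{L-1}F_{x-y}e^{\I x\xi}=h^+(\xi)+h^-(\xi),
\]
where $h^+(\xi)=\sum_{x\ge0}F_{x+L-y}e^{\I x\xi}$ and $h^-(\xi)=\sum_{x\ge1}F_{-x-y}e^{-\I x\xi}$. The range of $V$ contains $e_\xi\otimes\C^{p'}$ for all $\xi$ in short arcs. Hence the $y$th block column of $R=W^*\widetilde T^{-1}(T-\widetilde T)$ is
\begin{equation}\label{column}
-L^{-1/2}\,W^*\sum_{J\text{ long}}\ \sum_{\xi\in J}e_\xi\otimes F(\xi)^{-1}\big(h^+(\xi)+h^-(\xi)\big).
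\end{equation}

Fix a long arc $J$. For $\im\xi>0$ and $\im\xi<0$, respectively, summing a geometric series gives
\[
h^+(\xi)=\frac1{2\pi}\int_{\xi_J-\pi}^{\xi_J+\pi}\frac{e^{-\I(L-y)u}F(u)}{1-e^{\I(\xi-u)}}\,du,\qquad
h^-(\xi)=\frac1{2\pi}\int_{\xi_J-\pi}^{\xi_J+\pi}\frac{e^{\I yu}F(u)}{e^{\I(\xi-u)}-1}\,du .
\]
We replace the diameter of $D_J$ with the lower semicircle in the first integral, and with the upper semicircle in the second. On the new paths, the exponentials in the numerators have modulus at most one. The new integrals are holomorphic in the interior of $D_J$, and by continuity they equal $h^\pm$ on $J$.

If $|\xi-\xi_J|\le2\varrho_J$, then $2\pi/L\le2\varrho_J\le|\xi-u|\le\pi+1/2$ on both paths. The denominators are then at least a constant times $1/L$ in modulus. Moreover, $\re F\succeq\delta I$ implies $\|F^{-1}\|\le1/\delta$. Thus $F^{-1}(h^++h^-)$ is holomorphic and $O(L\delta^{-2})$ on the disc $|\xi-\xi_J|\le2\varrho_J$. By Cauchy's estimates, it differs on $J$ from its Taylor polynomial of degree $q-1$ by $O(L\delta^{-2}2^{-q})$. The contribution of this polynomial to (\ref{column}) vanishes, because $W^*V_J=0$. Each of the $L$ block columns of $R$ is therefore $O(L\delta^{-2}2^{-q})$, with an absolute constant.
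\end{proof}

\begin{lemma}\label{oneaxis}
If also $T\succeq\delta I$, then
\[
\log\det T-\sum_{\Phi\in\mathcal R_j}w_\Phi\log\det\Phi(F)\qquad\text{and}\qquad T^{-1}-\sum_{\Phi\in\mathcal R_j}\mathcal L_\Phi\big(\Phi(F)^{-1}\big)
\]
are negligible.
\end{lemma}
\begin{proof}
For every $A\succ0$,
\begin{align}
\log\det A-\log\det(V^*AV)&=-\log\det(W^*A^{-1}W),\label{id1}\\
A^{-1}-V(V^*AV)^{-1}V^*&=A^{-1}W(W^*A^{-1}W)^{-1}W^*A^{-1}.\label{id2}
\end{align}
The first identity is Jacobi's formula for complementary minors \cite{HJ}. The second holds because $A^{1/2}V$ and $A^{-1/2}W$ span complementary orthogonal subspaces.

The right-hand sides depend on $A$ only through $W^*A^{-1}$. By Lemma~\ref{resid}, the difference $W^*\widetilde T^{-1}-W^*T^{-1}=RT^{-1}$ is negligible. For both $A=T$ and $A=\widetilde T$, we have $\|A^{-1}\|\le1/\delta$ and $W^*A^{-1}W\succeq\delta I$. On matrices $\succeq\delta I$ of order at most $pn$, the log-determinant and the inverse are Lipschitz with constants $pn/\delta$ and $\delta^{-2}$. Consequently, the left-hand sides of (\ref{id1}) and (\ref{id2}) change negligibly when $T$ is replaced with $\widetilde T$.

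For $A=\widetilde T$ they split into a sum over the arcs. A short arc contributes zero. A long arc $J$ contributes, respectively,
\[
\sum_{\xi\in J}\log\det F(\xi)-\log\det\mathsf B_J(F),\qquad
\sum_{\xi\in J}e_\xi e_\xi^*\otimes F(\xi)^{-1}-V_J\mathsf B_J(F)^{-1}V_J^* .
\]
On $D_J$, the eigenvalues of $F$ have real part at least $\delta$ and modulus at most $1/\delta$. Hence $\tr\log F$ and $F^{-1}$ are holomorphic in its interior and are $O(p'/\delta)$. On the convex hull of $J$, they are negligibly close to their Taylor polynomials of degree $q-1$. Since $\sum_a|\Lambda_{J,a}|\le2q\le2L$, they are also negligibly close to their interpolants at the nodes $x_{J,a}$. Substituting these interpolants produces the terms of the rules $\mathsf E_{J,a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
Fix an axis $j$, and apply to each other variable $\omega_i$ of a symbol either $\mathsf T$ or a rule of $\mathcal R_i$. This gives a symbol $F(\omega_j)$ of order $p'\le pn/n_j$. By the observation after (\ref{tensor}), admissibility passes from the original symbol to $F$. The two lemmas can thus be applied along any axis.

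1. The lower bound holds because $\widehat Q$ is a compression of $Q$. Let $\lambda=\lmin(Q)$, with unit eigenvector $u$. Apply Lemma~\ref{resid} along axis $j$ to $f-\lambda I$, with $\mathsf T$ on the other axes, and denote the resulting matrices by $W_j$ and $R_j$. Since $(Q-\lambda I)u=0$, the vector $W_j^*u=-R_ju$ is negligible. Let $\Pi$ be the product of the commuting projections $I-W_jW_j^*$, so that $\widehat Q$ is the compression of $Q$ to the range of $\Pi$. Then $b=\|u-\Pi u\|\le\sum_j\|W_j^*u\|$ is negligible, and
\[
(\Pi u)^*(Q-\lambda I)\Pi u=(u-\Pi u)^*(Q-\lambda I)(u-\Pi u)\le b^2/\delta .
\]
If $b\le1/2$, then $\|\Pi u\|^2\ge3/4$, and $\lmin(\widehat Q)-\lambda\le2b/\delta$ follows. If $b>1/2$, the same bound follows from $\|Q-\lambda I\|\le1/\delta$.

2. Consider a matrix $(\Phi_1,\dots,\Phi_j,\mathsf T,\dots,\mathsf T)(f)$ with $\Phi_i\in\mathcal R_i$. If every $\Phi_i$ is $\mathsf V$, it is a compression of $Q$. Otherwise, one of its measures is supported in the convex hull of a long arc, where $f\succeq\delta I$ whatever the other coordinates are. In both cases the matrix is $\succeq\delta I$. We may therefore use Lemma~\ref{oneaxis} to replace $\mathsf T$ with $\mathcal R_1$ on the first axis, then with $\mathcal R_2$ on the second axis in every resulting term, and so on. By (\ref{mass}), the weights and liftings of the earlier axes multiply the error of each step by at most $4^dn^2$. After $d$ steps we obtain (\ref{formula}).
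\end{proof}

It remains to find admissible partitions with few arcs. From now on, constants in $O(\cdot)$ may depend on $d$, $p$ and $r$.

\begin{lemma}\label{part}
Let $f$ be as in Theorem~\ref{main}. Within the time allowed there, one can find partitions with $O(\kappa(\log n+\alpha))$ arcs that are $\delta$-admissible for $f-\lambda I$ whenever $-1\le\lambda\le\lmin(Q)$, $\delta\le n_0^{-2}$ and $q\ge1$.
\end{lemma}
\begin{proof}
For an arc $J$ on axis $j$, put $\ell_J=2\pi\,\#J/n_j$ and $s_J=20dr(\ell_J+1/n_0)$. We use a test that accepts $J$ if $\mu_j(\xi_J)\ge2s_J^2$, rejects it if $\mu_j(\xi_J)<s_J^2$, and may do either in between. Starting from the arc of all frequencies, we split every rejected arc with at least two points into two halves whose sizes differ by at most one.

The test needs $\mu_j$ only to $O(\log n)$ digits. Both minima in its definition are minima of $v^*f(\omega)v$ over a product of circles and a sphere. By quantifier elimination over the reals \cite{BPR}, comparing such a minimum with a given number amounts to a fixed Boolean combination of polynomial inequalities. Its variables are that number, the coefficients of $f$, and the point $(\cos\xi,\sin\xi)$, which we replace with a nearby rational point of the circle. Bisection thus performs the test in polynomial time.

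A long arc of the final partition has been accepted. Since $\mu_j\le2$, it has $s_J\le\sqrt2$. Hence $4\varrho_J\le2\ell_J\le s_J/(10r)\le1/r$. By Lemma~\ref{basic}, for $\omega_j\in D_J$,
\[
\re f\succeq\big(C(f)+(0.9s_J)^2-(0.1s_J)^2\big)I\succeq\big(\lmin(Q)+n_0^{-2}\big)I,\qquad\|f-\lambda I\|\le4\le n_0^2 .
\]
This proves admissibility.

If an arc $J$ is split at depth $h$, then $2^h<n_j$ and $\ell_J$ is within a factor two of $2\pi2^{-h}$. By Lemma~\ref{basic}, $\sqrt{\mu_j}\le2s_J$ on the interval of length $\ell_J$ centered at $\xi_J$. At a given depth these intervals do not overlap modulo $2\pi$. By (\ref{kappa}), there are $O(\kappa(1+2^h/n_0))$ of them. Summing over $h$ bounds the number of arcs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take the partitions of Lemma~\ref{part}, put $\delta=\min(2^{-t},n_0^{-2})$, and choose $q=O(t+\log n)$ such that $\epsilon\le2^{-t-1}$. The orders of the matrices $\Phi(f)$ add up to
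\begin{equation}\label{size}
O\Big(\big(\kappa\,(\log n+\alpha)(t+\log n)\big)^d\Big).
\end{equation}
By Theorem~\ref{comp}, it suffices to compute $\lmin(\widehat Q)$ and the first sum in (\ref{formula}). We must do so without forming vectors of length $L=n_j$.

By (\ref{tensor}), we need the weights and the matrices $\Phi_j(e^{\I k\cdot})$ for $|k|\le r$. The matrix $\mathsf T(e^{\I k\cdot})$ differs from the circulant $\sum_\xi e^{\I k\xi}e_\xi e_\xi^*$ in at most $r$ entries, whose indices are within $r$ of an end of the axis. Since $e^{\I L\xi}=1$, everything reduces to sums
\begin{equation}\label{sums}
\sum_{\xi\in J}P(\xi)e^{\I k\xi},\qquad|k|\le r,
\end{equation}
where $P$ is one of $\Lambda_{J,a}$, $P_{J,a}$ and $P_{J,a}P_{J,b}$.

Number the points of $J$ by $l=0,\dots,\#J-1$. The power sums $S_a=\sum_ll^a$ follow from the recursion $(\#J)^{a+1}=\sum_{b\le a}\binom{a+1}bS_b$. Gram--Schmidt orthogonalization in rational arithmetic then gives $P_{J,a}$ as a polynomial in $l$, up to the square root of a rational number. The coefficients of $P$ are at most exponential in a polynomial of $q$ and $\log n$. After replacing $e^{\I k\xi}$ with a Taylor polynomial, we can thus evaluate (\ref{sums}) from the $S_a$, to polynomially many digits in polynomial time.

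We finally round the matrices $\Phi(f)$ to rational Hermitian matrices and compute their determinants exactly. We locate $\lmin(\widehat Q)$ by bisection with Sylvester's criterion. By Weyl's inequality, (\ref{mass}), and the bound $\Phi(f)\succeq\delta I$ in the case of determinants, entries with $O(t+\log n)$ correct digits suffice.
\end{proof}

\begin{remark}
The toroidal test can accept invalid parameters \cite{MF}. Here, $\lmin(\widehat Q)>\epsilon$ certifies that $Q\succ0$, and $\lmin(\widehat Q)\le0$ certifies the contrary. If $\lmin(Q)\ne0$, doubling $t$ until a certificate appears decides validity with $t=O(1+\log(1/|\lmin(Q)|))$.
\end{remark}

We close this section with fields for which $f$ is a spectral density and $Q(f)$ is the covariance matrix. The likelihood then involves $y^*Q(f)^{-1}y$. Fix $0<\gamma\le1$ and put
\[
S=\{\xi\in\C\mid|\im\xi|<\gamma(\dist(\re\xi,2\pi\Z)+\delta)\}.
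\]
Let $\mathcal F_\delta$ be the set of symbols that extend holomorphically to $S^d$, with $\re f\succeq\delta I$ and $\|f\|\le1/\delta$ there.

\begin{example}
The Mat\'ern field with smoothness $\nu>0$, inverse range $h\in(0,1]$ and nugget $\sigma^2$, sampled on $\Z^d$, has up to scale the symbol
\[
f(\omega)=\sigma^2+\sum_{k\in\Z^d}\Big(h^2+\sum_j(\omega_j+2\pi k_j)^2\Big)^{-\nu-d/2}.
\]
If $\delta\le h$ and $\omega\in S^d$, each base equals its value at $\re\omega$ times $1+O(\gamma)$. For a small $\gamma$ depending only on $d$ and $\nu$, each term thus equals its value at $\re\omega$ times a factor within $1/2$ of $1$. Hence $f\in\mathcal F_\delta$, where $\delta$ is a constant multiple of $h^{2\nu+d}/(1+\sigma^2)$.
\end{example}

\begin{theorem}\label{cov}
Fix $d$, $p$ and $\gamma$, and put $\tau=t+\log(n/\delta)$. From $y\in\C^{pn}$ one can compute, in $n\tau^{O(1)}$ arithmetic operations, a list of $\tau^{O(1)}$ numbers with the following property. For every $f\in\mathcal F_\delta$, the value of
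\[
\log\det Q(f)+y^*Q(f)^{-1}y
\]
can be obtained from this list, with error at most $2^{-t}(1+\|y\|^2)$, by $\tau^{O(1)}$ operations and evaluations of $f$ in $S^d$.
\end{theorem}
\begin{proof}
Split arcs in half until each is a single point or has $\ell_J\le\gamma\dist(\xi_J,2\pi\Z)/8$. At each depth $O(1/\gamma)$ arcs are split. The partitions are $\delta$-admissible for all $f\in\mathcal F_\delta$, and $Q(f)\succeq\delta I$. Apply Theorem~\ref{comp} with $q=O(\tau)$. If $\mathcal L_\Phi(A)=\sum_ib_iU_iAU_i^*$, then
\[
y^*\mathcal L_\Phi(A)y=\tr(AY_\Phi),\qquad Y_\Phi=\sum_ib_i(U_i^*y)(U_i^*y)^* .
\]
The entries of the $Y_\Phi$ form the list. The vectors $U_i^*y$ are obtained by applying $V^*$, $V_J^*$ or a fast Fourier transform along each axis, which has the stated cost.

It remains to compute $\Phi(f)$. Let $g_u(\xi)=(1-e^{\I(\xi-u)})^{-1}$ and $\Gamma^\pm=\{x\pm\I\gamma(|x|+\delta)/2\mid-\pi\le x\le\pi\}$. If $g$ is periodic and holomorphic in $S$, and $\xi$ is real, the residue theorem gives
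\[
2\pi g(\xi)=\int_{\Gamma^-}g(u)g_u(\xi)\,du-\int_{\Gamma^+}g(u)g_u(\xi)\,du .
\]
Apply this to each variable of $f$. Cut $\Gamma^\pm$ into $O(\tau)$ panels whose lengths are small multiples of $\gamma(|x|+\delta)$. On a disc around each panel, of radius twice its length, the integrand is holomorphic and bounded by a constant times a power of $1/\delta$. Gauss quadrature with $O(\tau)$ nodes per panel therefore approximates $f$ uniformly, to the $O(\tau)$ digits required, by a combination of $\tau^{O(1)}$ products $\prod_jg_{u_j}(\omega_j)$.

Rules do not increase norms, so we only need the matrices $\Phi_j(g_u)$. Since $g_u=1-\overline{g_{\bar u}}$ on $\R$, we may assume $\im u<0$. Then $\mathsf T(g_u)$ is the inverse of $I-e^{-\I u}\mathsf T(e^{\I\cdot})$, which differs from a circulant in one entry. The Sherman--Morrison formula gives
\[
e_\xi^*\mathsf T(g_u)e_{\xi'}=g_u(\xi)\mathbf 1(\xi=\xi')-\frac{1-e^{-\I Lu}}L\,g_u(\xi)\big(g_u(\xi')-1\big).
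\]
We are left with sums like (\ref{sums}), with $g_u$ in place of the exponential. Cut $J$ into $O(\log n)$ pieces, each a single point or of length at most half its distance from the poles of $g_u$. On each piece, use a Taylor polynomial and power sums as before.
\end{proof}

\section{Assessment of the Computational Cost}\label{s4}
In this section, we examine the role of $\kappa$ in Theorem~\ref{main}. We begin with the bivariate model, continue with arbitrary models, and then consider the worst case.

For the symbol (\ref{biv}), put $b=2(\rho_{11}+\rho_{22})$ and
\[
\Delta(x)=4(\rho_{11}-\rho_{22})^2x^2+\big(\phi+2(\rho_{12}+\rho_{21})x\big)^2+4(\rho_{12}-\rho_{21})^2(1-x^2).
\]

\begin{lemma}\label{bivlem}
Suppose that $\theta=(\phi,\rho_{11},\rho_{12},\rho_{21},\rho_{22})$ satisfies
\begin{equation}\label{gen}
\Delta'(x)^2\ne4b^2\Delta(x)\qquad\text{for }x=1\text{ and }x=-1 .
\end{equation}
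Then $\kappa$ is bounded in a neighborhood of $\theta$, independently of the lattice.
\end{lemma}
\begin{proof}
We have $\lmin(f(\xi,\xi))=\chi(\cos\xi)$, where $\chi(x)=1+bx-\sqrt{\Delta(x)}$. Moreover, $f(\omega)$ is the average of $f(\omega_1,\omega_1)$ and $f(\omega_2,\omega_2)$. Concavity of $\lmin$ gives $C(f)=\min_{[-1,1]}\chi$ and $2\mu_j(\xi)\ge\chi(\cos\xi)-C(f)$.

Let $x_0$ minimize $\chi$, and suppose that $\Delta(x_0)=0$. If $|x_0|<1$, minimality forces $b=0$ and $\Delta\equiv0$, contrary to (\ref{gen}). If $|x_0|=1$, then (\ref{gen}) gives $\Delta'(x_0)\ne0$, and $\chi$ decreases away from $x_0$. Hence $\Delta(x_0)>0$.

If $|x_0|=1$, then $\chi'(x_0)\ne0$ by (\ref{gen}). If $|x_0|<1$, consider $\chi''=((\Delta')^2-2\Delta\Delta'')/(4\Delta^{3/2})$, whose numerator is constant. If it vanished, $\chi'(x_0)=0$ would give $\Delta''=2b^2$ and thus $(\Delta')^2\equiv4b^2\Delta$, contrary to (\ref{gen}). In both cases, $\chi(\cos\xi)$ has a positive second derivative at each of its minimizers. These are therefore finite in number. For nearby parameters, the small sublevel sets stay in fixed intervals around them, on which the second derivative is bounded below. This bounds (\ref{kappa}).
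\end{proof}

Condition (\ref{gen}) fails only on the zero sets of two nonzero homogeneous quartics in $\theta$. The ray through $\theta\ne0$ leaves the valid parameter space at $\theta/(1-\lmin(Q(\theta)))$. For bounded $\alpha$, Theorem~\ref{main} thus locates the boundary of the set studied in \cite{MF} in polylogarithmic time along almost every ray.

For general models we give a smoothed bound in the sense of \cite{ST}. Only $d$ nearest-neighbor coefficients need to be perturbed.

\begin{theorem}\label{smooth}
Let $f$ be any symbol, let $0<\sigma\le1$, and let $a_1,\dots,a_d$ be independent and uniform on $[-\sigma,\sigma]$. For the symbol $f+\sum_ja_j\cos(\omega_j)I$,
\[
\mathbb E\,\kappa=O(\sigma^{-1}\log^2n).
\]
\end{theorem}
\begin{proof}
Fix $j$, the $a_i$ with $i\ne j$, and $0<s\le1$. For some continuous function $g$ that does not depend on $a_j$, the condition $\mu_j(\xi)\le s^2$ reads
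\[
g(\xi)+a_j\cos\xi\le g(\xi')+a_j\cos\xi'+s^2\qquad\text{for all }\xi' .
\]
The values $a_j\in[-\sigma,\sigma]$ that satisfy it form a compact interval $A(\xi)$, possibly empty. Adding two such inequalities gives $(a-a')(\cos\xi-\cos\xi')\le2s^2$ for $a\in A(\xi)$ and $a'\in A(\xi')$.

Take $\xi_0\in[0,s)$, and let $\xi_k=\xi_0+ks$, $0\le k\le K$, be the points of this progression in $[0,\pi]$. If $k<k'$ and both intervals are nonempty, then
\[
\max A(\xi_k)-\min A(\xi_{k'})\le\frac{2s^2}{\cos\xi_k-\cos\xi_{k+1}}=O\Big(\frac1{\min(k+1,K-k)}\Big).
\]
Summing over consecutive nonempty intervals yields $\sum_k|A(\xi_k)|\le2\sigma+O(\log(2/s))$. We integrate over $\xi_0$ and treat $[-\pi,0]$ in the same way. By Fubini's theorem,
\[
\mathbb E\,\big|\{\mu_j\le s^2\}\big|=\frac1{2\sigma}\int_{-\pi}^\pi|A(\xi)|\,d\xi=O\big(\sigma^{-1}s\log(2/s)\big).
\]
In (\ref{kappa}), the values $s\ge1$ contribute at most $2\pi$. The remaining supremum is at most twice the sum over the $O(\log n)$ powers of two in $[1/n_0,1]$.
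\end{proof}

By Markov's inequality, the running time is polynomial in $\log n$, $t$, $\alpha$, $1/(\sigma\eta)$ and the bit length with probability at least $1-\eta$. This holds for all shifts $f-\lambda I$ at once, and so includes the boundary of the valid parameter space. Normalizing by a bounded factor, or rounding the $a_j$ to $O(\log n)$ digits, increases $\kappa$ by at most a constant factor.

We finally show that some restriction on the model is necessary. Encoding an instance in the size of a translation-invariant system is an idea from \cite{GoI}. Simulating a machine through the boundary behavior of a lattice walk is an idea from \cite{Gamarnik}. In our setting there are no boundary terms to choose, so the truncation itself has to do this work.

\begin{theorem}\label{hard}
There is a $p$ such that both tasks of Theorem~\ref{main} are NP-hard under polynomial-time Turing reductions, for $d=r=2$, $\alpha\le2$ and symbols with real coefficients. Here the side lengths are written in binary and $t$ in unary.
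\end{theorem}
\begin{proof}
\emph{Step 1: a queue automaton.} Consider nondeterministic finite automata that act on a binary word of fixed length. A transition requires the leading bit to be $b$, deletes it, and appends a bit $b'$. Such an automaton simulates one step of a space-bounded Turing machine per rotation of the word, by holding a few tape cells in its finite control. We apply this to a machine for satisfiability, which is NP-complete \cite{Cook}. We obtain a fixed automaton and a polynomial-time map from formulas to pairs $(w,K)$, where $w$ is a word with leading bit $1$ and $K$ is unary. If the formula is satisfiable, there is an accepting run from $w$ with at most $K$ transitions. Otherwise there is no accepting run.

\emph{Step 2: moves on the lattice.} Read words as integers. If $w$ has $B$ bits, put $n_1=2^B$ and $n_2=w+1$, so that $n_1/2<n_2\le n_1$. The word $x$ is represented by the site $(x,0)$. We use three moves within $\mathcal G$. The move step$(v)$ goes from $s$ to $s+v$. The move slide$(v)$ goes to any site of $s+\Z v$. A test, called left, right, top or bottom, stays in place and is allowed only on that side of $\mathcal G$. Consider the sequences
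\[
\begin{array}{ll}
\text{start:}&\text{left, top, slide}(1,-1),\text{ bottom};\\
b=0\text{:}&\text{slide}(1,-1),\text{ left, slide}(2,-1),\text{ bottom, step}(b',0);\\
b=1\text{:}&\text{slide}(1,1),\text{ right, slide}(2,1),\text{ bottom, step}(b'-1,0);\\
\text{end:}&\text{slide}(1,0),\text{ left, slide}(0,1),\text{ top}.
\end{array}
\]
The first can be executed only from the corner $s_*=(0,w)$, and it leads to $(w,0)$. The second can be executed from $(x,0)$ exactly when $x<n_1/2$, and it leads to $(2x+b',0)$. The third can be executed exactly when $x\ge n_1/2$, and it leads to $(2x-n_1+b',0)$. The last leads to $s_*$.

In the state diagram of the automaton, replace each transition with a path labeled by its sequence. Add a vertex $o$, a start path from $o$ to the initial state, and an end path from the accepting state to $o$. Give length one to steps and length two to the other moves. Accepting runs then correspond to executable walks from $o$ that end at their first return to $o$. If there is such a walk, the least length $k_0$ of one is at most $K'=9K+16$.

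\emph{Step 3: the field.} Let $S^v=Q(e^{\I v\cdot\omega})$ be the truncated shift. We take one variable for each vertex, one more for each slide, and two more for each test. The matrix $H$ does not couple different variables. Its block is $H_o=4I-\sum_{\|v\|=1}S^v$ for the vertex $o$, it is $25(2I-S^v-S^{-v})$ for the variable of slide$(v)$, and it is $25I$ otherwise.

The matrix $A$ connects the source of each edge to its target. For step$(v)$ it does so directly, with block $S^v$. For a slide it passes through the extra variable, with blocks $I$ and $I$. For a test with outward normal $v$, it passes through one extra variable with blocks $I$ and $I$, and through the other with blocks $S^v$ and $-S^{-v}$. These two routes add up to $I-S^{-v}S^v$, the projection onto the side being tested. The coefficients of $H$ and $A$ have range two and do not depend on the formula.

The least eigenvalue $\lambda_0$ of $H_o$ has the eigenvector $\psi$ of Lemma~\ref{basic}, and $4\le(n_1+1)^2\lambda_0<50$. The block of a slide is a direct sum of tridiagonal matrices of order at most $n_1$, one for each line. All blocks other than $H_o$ are therefore $\succeq100(n_1+1)^{-2}I$. Hence $\lambda_0=\lmin(H)$ is simple, with a gap of order $1/n$.

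For small $z$ and $\lambda$ near $[0,\lambda_0]$, expand the Schur complement of $H-zA-\lambda I$ onto the variable $o$ in a Neumann series. Its terms correspond to the walks from $o$ to their first return. A slide contributes the resolvent of its block, which vanishes between different lines. For $0\le\lambda\le\lambda_0$, its entries within a line are at least $1/(25(n_1+1))$. Indeed, this is the explicit inverse of a tridiagonal matrix for $\lambda=0$, and the entries increase with $\lambda$. The other variables contribute factors $(25-\lambda)^{-1}$. Once the two routes of every test are combined, all terms are entrywise nonnegative, and exactly the executable walks survive. The Schur complement is thus
\begin{equation}\label{schur}
H_o-\lambda I-\sum_kz^k\sigma_k(\lambda)\,\Pi_*,
\end{equation}
where $\Pi_*$ projects onto the site $s_*$. If the formula is unsatisfiable, all $\sigma_k$ vanish identically. Otherwise they vanish for $k<k_0$, and $\sigma_{k_0}(\lambda)\ge n^{-O(K')}$ for $0\le\lambda\le\lambda_0$.

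\emph{Step 4: reading off the answer.} Put $M(z,z')=H-zA-z'A^\top$. For the first task, let $\Psi(z,z')$ be the eigenvalue of $M$ near $\lambda_0$. For the second, let $\Psi=\log\det M-\log\det M_0$, where $M_0$ is defined in the same way after deleting the blocks of $A$ that enter $o$. In both cases, $\Psi=\sum a_{kl}z^k(z')^l$ is holomorphic and $O(n)$ for $|z|,|z'|\le\beta$, where $\beta$ is a small constant times $1/n$ \cite{Kato}.

By (\ref{schur}), $\Psi(z,0)$ is constant if the formula is unsatisfiable. Suppose that it is satisfiable. In the first case, the matrix (\ref{schur}) with $\lambda=\Psi(z,0)$ annihilates a vector $\psi+O(z)$. Multiplying by $\psi^\top$ gives $a_{k_0,0}=-\sigma_{k_0}(\lambda_0)\psi(s_*)^2$. In the second case, $\Psi(z,0)=\log(1-G\sum_kz^k\sigma_k(0))$, where $G=(H_o^{-1})_{s_*,s_*}\ge1/4$. In both cases $|a_{k_0,0}|\ge n^{-O(K')}$.

Let $1\le k\le K'$ and $0<\eta\le\beta/2$. Average $z^{-k}\Psi(z,\bar z)$ over the $2k+1$ solutions of $z^{2k+1}=\eta^{2k+1}$. Of the monomials of degree at most $k$ in $\Psi$, only $z^k$ survives. By Cauchy's estimates, the average is $a_{k0}+O(nk\eta\beta^{-k-1})$. We can therefore decide satisfiability with $\log(1/\eta)=O(K'\log n)$, from polynomially many values $\Psi(z,\bar z)$, each known to $O((K')^2\log n)$ digits.

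The matrices $M(z,\bar z)$ and $M_0(z,\bar z)$ are Hermitian, with a positive minimum eigenvalue of order $1/n$. The required values are thus supplied by the tasks of Theorem~\ref{main}, after rounding $z$ and normalizing the symbol. To obtain real coefficients, replace each coefficient $X+\I Y$ with $\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$. This only doubles the multiplicity of every eigenvalue.
\end{proof}

By bisection on the shift $f-\lambda I$, it is equally hard to distinguish $\lmin(Q)\ge2^{-t}$ from $\lmin(Q)\le-2^{-t}$. Since $\kappa\le2\pi n_0$, the number $\kappa$ in Theorem~\ref{main} cannot even be replaced with $\log\kappa$, unless $\mathrm P=\mathrm{NP}$.

\section{Discussion and Outlook}\label{s5}
We have shown that, for generic translation-invariant GMRFs, the valid parameter space and the normalizing constant can be determined at a cost polynomial in the length of the input and the number of digits. No toroidal approximation of the model is needed. The boundary effects, which involve order $n^{1-1/d}$ sites, are captured to any accuracy by matrices of the total order (\ref{size}). By Theorem~\ref{cov}, the data of a gridded Mat\'ern field can likewise be reduced, once, to polylogarithmically many statistics. Theorem~\ref{hard} marks the limit of this program.

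These are results on asymptotic complexity. Dense linear algebra costs the cube of (\ref{size}), and we have neither optimized the constants nor carried out a numerical study. The lattice size at which the method overtakes a sparse Cholesky factorization remains to be determined. The algorithm also does not recognize the case in which $\lmin(Q)$ is exactly zero.

Several questions are open. The number of variables in Theorem~\ref{hard} is large, and we do not know whether the bivariate models that violate (\ref{gen}) admit a polylogarithmic algorithm. The dependence on the aspect ratio is absent from Theorem~\ref{cov}, and it may be avoidable in Theorem~\ref{main}. Finally, our construction uses the product structure of the lattice. Extensions to irregular domains, and to parameters that vary in space, would be valuable in the applications.

\end{document}
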